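# A Short Derivation of the Bias and Variance of a Density Estimator with a Pooled Start

Claude

*Autonomous unpublished manuscript*

Some key words: kernel methods, leave-one-out, multiplicative correction, pooled start

## Summary

Ker (2004) estimates each of several densities by applying a kernel correction to an estimate from the pooled samples, and states expansions for the pointwise bias and variance. We prove these expansions, in corrected form, from one algebraic identity and one moment bound. The densities are twice continuously differentiable near a point where their mixture is positive. The kernel is a symmetric, compactly supported, square integrable density that is positive at the origin. For the variance, its fourth power must also be integrable. The two bandwidths obey the usual consistency conditions, with no restriction on their ratio. The expansions as originally printed are false in general, and examples show that the corrections and the added kernel conditions are needed.

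## 1. Introduction

Let $K$ be a symmetric, square integrable probability density with compact support, and write $K_h(t)=h^{-1}K(t/h)$, $\mu_2=\int t^2K(t)dt$ and $R(\phi)=\int\phi^2$. The ordinary kernel estimate from $n$ observations on a smooth density $f$ has leading bias $\frac12h^2\mu_2f''(x)$ and leading variance $(nh)^{-1}R(K)f(x)$. Both are easy to find because the estimate is a sum of independent terms.

Suppose now that there are $Q$ independent random samples, of sizes $n_1,\dots,n_Q$, from densities $f_1,\dots,f_Q$. List all $N=\sum n_i$ observations as $X_1,\dots,X_N$, beginning with the sample of interest, which has size $n$ and density $f$. Ker (2004) proposed

$$\tilde f(x)=n^{-1}\sum_{j=1}^nK_h(x-X_j)\frac{\hat g(x)}{\hat g(X_j)},\qquad \hat g(y)=N^{-1}\sum_{k=1}^NK_{h_p}(y-X_k).\tag{1}$$

Let $g$ be the limiting mixture of the $f_i$, and define

$$\kappa(\lambda)=2\int K_\lambda\,(K-K_\lambda*K)+R(K-K_\lambda*K).\tag{2}$$

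Ker's main result, his Proposition 1, states that

$$\begin{aligned}E\tilde f(x)&=f(x)+\tfrac12h^2\mu_2(f/g)''(x)+o(h^2),\\ Var\,\tilde f(x)&=(nh)^{-1}R(K)f(x)+(Nh_p)^{-1}\kappa(1)f(x)+o((nh)^{-1}).\end{aligned}\tag{3}$$

His argument expands the ratio in (1) to second order and averages the terms one at a time. The remainder is not bounded, and the variance calculation is omitted.[^1] The difficulty is the denominator $\hat g(X_j)$, which depends on all the data and can be small.

The form of (1) comes from Hjort and Glad (1995), whose start is parametric. Jones, Linton and Nielsen (1995) treated the case $Q=1$, $h_p=h$, and Jones, Signorini and Hjort (1999) combined the two methods. Hengartner and Matzner-Løber (2009) studied one sample with an oversmoothed start. For the regression analogue, Hengartner et al. (2009) centre the start at its mean, as we do. They control the denominator by uniform convergence, and take moments after altering the remainder on an event of small probability. Delyon and Portier (2016) obtain bounds in probability for averages weighted by the reciprocal of a kernel estimate. They use an exact expansion of the reciprocal, leave-one-out sums, and a degenerate $U$-statistic, a device they credit to Vial. We use the same three ideas, the last in the form of Hoeffding's (1948) projection.

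Two observations shorten the argument. First, if the contribution of $X_j$ to the ratio is put into the remainder, the linear term has mean exactly zero and the remainder consists of two simple products. Second, that same contribution bounds $\hat g(X_j)$ from below, so one lower tail inequality controls the moments of the reciprocal. No second-order terms have to be evaluated, the start need not converge uniformly, and the estimator is never altered.

[^1]: All references are to the 2004 paper, which prints $f(y)$ for $f(x)$ in the pooling terms of the variance. We have not consulted the later journal version.

## 2.0 Bias and Variance from a Pooled Start

Let $Q$ be fixed, let $n_i/N\to\rho_i$, and put $g=\sum\rho_if_i$. Fix a point $x$ with $g(x)>0$, near which each $f_i$ has two continuous derivatives. These conditions are implicit in (3). We also require $K(0)>0$, without which (1) can be undefined.

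PROPOSITION 1. *Under these conditions, let $h\to0$, $h_p\to0$, $nh\to\infty$ and $Nh_p\to\infty$. Then*

$$E\tilde f(x)=f(x)+\tfrac12h^2\mu_2\,g(x)(f/g)''(x)+o(h^2)+O(\epsilon),\tag{4}$$

*where $\epsilon=(Nh_p)^{-1}+N^{-1}\int K_hK_{h_p}$. If also $\int K^4<\infty$, then*

$$Var\,\tilde f(x)=\frac{R(K)f(x)}{nh}+\frac{\kappa(h/h_p)}{Nh_p}\,\frac{f(x)^2}{g(x)}+o\Big(\frac1{nh}+\frac1{Nh_p}\Big).\tag{5}$$

The factor $g(x)$ in (4) appears in Ker's own derivation, so its absence from (3) is a misprint. If $K$ is bounded or $h_p=O(h)$, then $\epsilon=O((Nh_p)^{-1})$, which is the order he gives for the further bias terms. It is absorbed by $o(h^2)$ when, for example, both bandwidths are of order $n^{-1/5}$.

The variance (5) is exactly that of (3) when $h=h_p$ and $f(x)=g(x)$. Its remainder is $o((nh)^{-1})$ whenever $nh=O(Nh_p)$. Section 3 shows that the remaining differences between (3) and Proposition 1 cannot be removed.

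### 2.1 Decomposing the Estimator

Write $b=h_p$ and $m=Nb$. Let $K$ vanish outside $[-a,a]$, and put $I=[x-ah,x+ah]$. All bounds below hold for large $n$, uniformly in $y\in I$, and $C$ is a positive constant that may change from line to line.

Put $g_N=\sum(n_i/N)f_i$ and $\bar g=E\hat g=K_b*g_N$. Differentiating under the convolution shows that $\bar g$ and its first two derivatives converge to those of $g$, uniformly near $x$. For $y\in I$ define

$$w(y)=K_h(x-y)\frac{\bar g(x)}{\bar g(y)},\qquad \xi_k(y)=\frac{K_b(y-X_k)-EK_b(y-X_k)}{N\bar g(y)},\qquad u(y)=\frac{\hat g(y)}{\bar g(y)}=1+\sum_{k=1}^N\xi_k(y).$$

Set $w=0$ outside $I$, so that terms with $X_j\notin I$ drop out of the sums below. Then $\tilde f(x)=n^{-1}\sum_{j\le n}w(X_j)u(x)/u(X_j)$.

Split $u(x)-u(X_j)$ into the part $s_j$ due to $X_j$ and the part $d_j$ due to the other observations, and let $e_j$ be the error in the reciprocal:

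$$s_j=\xi_j(x)-\xi_j(X_j),\qquad d_j=\sum_{k\ne j}\{\xi_k(x)-\xi_k(X_j)\},\qquad e_j=\frac1{u(X_j)}-1.$$

The proof rests on the identity

$$\frac{u(x)}{u(X_j)}=1+(s_j+d_j)(1+e_j)=1+d_j+\tau_j,\qquad \tau_j=s_j(1+e_j)+d_je_j.\tag{6}$$

It gives $\tilde f(x)=A+U+T$, where

$$A=n^{-1}\sum_{j\le n}w(X_j),\qquad U=n^{-1}\sum_{j\le n}w(X_j)d_j,\qquad T=n^{-1}\sum_{j\le n}w(X_j)\tau_j.$$

By symmetry it is enough to study $j=1$. Let $E_1$ and $\|\cdot\|_p$ denote expectation and $L^p$ norm given $X_1=y\in I$. Take $p=2$, or $p=4$ if $\int K^4<\infty$. Since the densities are bounded near $x$,

$$E|\xi_k(y)|^p\le CN^{-1}m^{1-p},\qquad E\,w(X_1)^p\le Ch^{1-p}.\tag{7}$$

Independent centred variables satisfy $E(\sum Z_k)^4\le\sum EZ_k^4+3(\sum EZ_k^2)^2$. The definitions and (7) therefore give

$$\begin{aligned}&E_1d_1=0,&&|s_1|\le C\{m^{-1}+N^{-1}K_b(x-y)\},\\ &\|d_1\|_p\le Cm^{-1/2},&&\|A\|_p\le C\{1+n^{-1}K_h(x-y)\}.\end{aligned}\tag{8}$$

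The only fact needed about the denominator is that, for each fixed $q\ge2$,

$$E_1|e_1|^q\le C/m.\tag{9}$$

To prove it, note that given $X_1=y$,

$$u(y)=\frac{K(0)}{m\bar g(y)}+V,\qquad V=\sum_{k\ge2}V_k,\qquad V_k=\frac{K_b(y-X_k)}{N\bar g(y)}.$$

The $V_k$ are independent and nonnegative, with $EV=1-O(N^{-1})$ and $\sum EV_k^2\le C/m$. Hence $1/u(y)\le Cm$ and $E_1\{u(y)-1\}^2\le C/m$.

Any sum of independent nonnegative variables satisfies $P(V\le EV-t)\le\exp\{-t^2/(2\sum EV_k^2)\}$ for $t>0$ (Maurer, 2003). This is Markov's exponential inequality combined with $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Taking $t=1/4$ gives $P(V<1/2)\le e^{-m/C}$.

If $u(y)\ge1/2$, then $|e_1|\le\min\{1,2|u(y)-1|\}$. Otherwise $V<1/2$ and $|e_1|\le Cm$. Thus $E_1|e_1|^q\le C/m+(Cm)^qe^{-m/C}$, which proves (9).

### 2.2 Bias Considerations

Since $E_1d_1=0$, we have $EU=0$. By (8), (9) and the Cauchy–Schwarz inequality,

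$$E_1|\tau_1|\le|s_1|(1+\|e_1\|_2)+\|d_1\|_2\|e_1\|_2\le C\{m^{-1}+N^{-1}K_b(x-y)\}.$$

Integrating against $w(y)f(y)\le CK_h(x-y)$ gives $E|T|\le C\epsilon$. Finally, by Taylor's theorem and the symmetry of $K$,

$$EA=\bar g(x)\int K(t)(f/\bar g)(x-ht)dt=f(x)+\tfrac12h^2\mu_2\,\bar g(x)(f/\bar g)''(y^*)\tag{10}$$

for some $y^*\in I$. As $\bar g(x)(f/\bar g)''(y^*)\to g(x)(f/g)''(x)$, this proves (4).

### 2.3 Variance Considerations

We show that $T$ is negligible, replace $U$ by a sum of independent terms, and compute the variance of what is left.

*The remainder.* The Cauchy–Schwarz inequality gives $T^2\le A\,n^{-1}\sum w(X_j)\tau_j^2$, so $ET^2\le E\{w(X_1)A\tau_1^2\}$. By Hölder's inequality, $E_1(A\tau_1^2)\le\|A\|_4\|\tau_1\|_{8/3}^2$ and

$$\|\tau_1\|_{8/3}\le|s_1|(1+\|e_1\|_8)+\|d_1\|_4\|e_1\|_8\le C\{m^{-5/8}+N^{-1}K_b(x-y)\}.$$

Therefore

$$ET^2\le C\int(K_h+n^{-1}K_h^2)(m^{-5/4}+N^{-2}K_b^2)\le Cm^{-5/4}+C(Nh)^{-1/2}m^{-3/2}=o(m^{-1}).\tag{11}$$

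The second inequality uses Cauchy–Schwarz, with $R(K_h+n^{-1}K_h^2)\le C/h$ and $R(K_b^2)\le C/b^3$.

*The projection.* For $j\le n$ and $k\le N$, let $H_{jk}=w(X_j)\{\xi_k(x)-\xi_k(X_j)\}$ if $k\ne j$, and let $H_{jj}=0$. Put

$$\zeta_k=\int w(y)f(y)\{\xi_k(x)-\xi_k(y)\}dy,\qquad G_{jk}=H_{jk}-\zeta_k.$$

Then $U-\sum_k\zeta_k=n^{-1}\sum_{j,k}G_{jk}$. Each $G_{jk}$ depends only on $X_j$ and $X_k$, and vanishes when either one is integrated out. It is therefore orthogonal to every other term except possibly $G_{kj}$. By (7) and Jensen's inequality, $EG_{jk}^2\le C/(hNm)$. Hence

$$E\Big(U-\sum_k\zeta_k\Big)^2\le2n^{-2}\sum_{j,k}EG_{jk}^2\le\frac C{nhm}=o(m^{-1}).\tag{12}$$

*The linear part.* Let $L=A+\sum_k\zeta_k$. We have $\zeta_k=N^{-1}\{\psi(X_k)-E\psi(X_k)\}$, where

$$\psi(z)=\int K_h(x-y)\Big\{\frac{f(y)}{\bar g(y)}K_b(x-z)-\frac{\bar g(x)f(y)}{\bar g(y)^2}K_b(y-z)\Big\}dy.$$

The functions $w$ and $\psi$ have bounded $L^1$ norms, and their supports shrink to $x$. Thus $Ew(X_k)$ and $E\psi(X_k)$ are bounded, and independence gives

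$$Var\,L=n^{-1}\int w^2f+2N^{-1}\int w\psi f+N^{-1}\int\psi^2g_N+O(n^{-1}).\tag{13}$$

Both fractions in $\psi$ tend to $r=f(x)/g(x)$, uniformly on $I$. Put $D=K_b-K_h*K_b$, so that $R(D)\le4R(K)/b$. Minkowski's integral inequality and the definition of $w$ give

$$R\{\psi-rD(x-\cdot)\}=o(b^{-1}),\qquad R\{w-K_h(x-\cdot)\}=o(h^{-1}).$$

In (13), replace $\psi$, $w$, $f$ and $g_N$ by $rD(x-\cdot)$, $K_h(x-\cdot)$, $f(x)$ and $g(x)$. Put $\delta^2=(nh)^{-1}+m^{-1}$. Since $N^{-1}(hb)^{-1/2}\le\delta^2$, the Cauchy–Schwarz inequality shows that the replacements cost $o(\delta^2)$, and that $Var\,L=O(\delta^2)$. So

$$Var\,L=\frac{R(K)f(x)}{nh}+\frac{f(x)^2}{Ng(x)}\Big\{2\int K_hD+R(D)\Big\}+o(\delta^2).$$

Rescaling by $b$ shows that the expression in braces is $\kappa(h/b)/b$. By (11) and (12), the standard deviations of $\tilde f(x)$ and $L$ differ by $o(\delta)$, so their variances differ by $o(\delta^2)$. This proves (5) and completes the proof of Proposition 1. ∎

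### 2.4 Identical Densities

Equation (10) also yields Ker's second proposition, with the term $O(\epsilon)$ added. The leading term carries the factor $f(x)$ where he prints $f(x)^{-1}$.

PROPOSITION 2. *Under the conditions of (4), suppose every $f_i$ equals $f$, and that $f$ has four continuous derivatives near $x$. Then*

$$E\tilde f(x)-f(x)=-\tfrac14h^2h_p^2\mu_2^2\,f(x)(f''/f)''(x)+o(h^2h_p^2)+O(\epsilon).$$

*In particular, the bias is $O(h^4+(Nh)^{-1})$ when $h_p$ is a fixed multiple of $h$.*

Here $\bar g=K_b*f$, so $(\bar g-f)/b^2$ and its first two derivatives converge to those of $\frac12\mu_2f''$, uniformly near $x$. Since $f/\bar g=1-(\bar g-f)/\bar g$, we have $(f/\bar g)''(y^*)=-\frac12b^2\mu_2(f''/f)''(x)+o(b^2)$. Substituting in (10) and using $EU=0$ and $E|T|\le C\epsilon$ proves the claim. ∎

## 3.0 Examples

The examples below play no part in the proofs. They show why (3) has to be amended. The sample sizes are equal and $f(x)>0$ throughout.

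*The kernel conditions.* With positive probability, $X_2,\dots,X_N$ all lie outside a small fixed neighbourhood of $x$. Consider this event. If $K(0)=0$, then $\hat g(X_1)=0$ whenever $X_1\in I$, so (1) is undefined. If $K(0)>0$ and $h=b$, then $\tilde f(x)=K_h(x-X_1)^2/\{nK_h(0)\}$. The variance is then infinite unless $\int K^4<\infty$.

*The variance coefficient.* From here on, let $K$ be uniform on $[-\frac12,\frac12]$. Direct integration gives $\kappa(1)=2/3$ and $\kappa(2)=13/24$. By (5), the variance in (3) is wrong when $h=h_p$ and $f(x)\ne g(x)$. It is also wrong when $h=2h_p$, even for identical densities.

*The bias remainder.* Let every $f_i$ be uniform on $[0,1]$, and take $x=1/2$. Let $M(y)$ count the pooled observations within $b/2$ of $y$. Then

$$\tilde f(x)=M(x)S,\qquad S=(nh)^{-1}\sum_{j\le n,\ |X_j-x|\le h/2}\frac1{M(X_j)}.$$

Given $X_1=y$ near $x$, the count $M(y)-1$ is binomial with parameters $N-1$ and $b$. Hence $E_1\{1/M(y)\}=\theta/m$, where $\theta=1-(1-b)^N$.

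Take $h=b=N^{-1/2}$ and $y=x+bt$ with $|t|\le\frac12$. Then

$$E_1\{M(x)\mid M(y)\}=1+(1-|t|)\{M(y)-1\}+|t|\{N-M(y)\}\frac b{1-b}.$$

Dividing by $M(y)$, taking expectations and averaging over $t$ gives

$$E\tilde f(x)=1+\tfrac14\{\theta/m-(1-b)^{N-1}\}.$$

The bias is asymptotic to $1/(4m)=h/4$, although $(f/g)''=0$. So the term $O(\epsilon)$ cannot be dropped from (4).

*The variance remainder.* In the same model take $h=N^{-1/4}$ and $m=\log\log N$. The observations in any interval of length $b/2$ contribute at most 1 to $nhS$. So $S$ is bounded, and moving one observation changes $nhS$ by at most 4. Summing the variances of the martingale increments gives $Var\,S\le16N/(nh)^2=O(N^{-1/2})$.

By Hölder's inequality, $M(x)(S-ES)$ then has root mean square $O(mN^{-1/8})$. Since $ES=\theta/m$ and $Var\,M(x)=m(1-b)$,

$$Var\,\tilde f(x)=(1-e^{-m})^2/m+O(N^{-1/9}).$$

For this kernel $\kappa(\lambda)=1+O(\lambda^{-1})$, so the two main terms of (5) sum to $1/m+O(N^{-3/4})$. The error is asymptotic to $-2/(m\log N)$, which is far larger in size than $(nh)^{-1}$. So the remainder in (5) cannot in general be reduced to $o((nh)^{-1})$.

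## 4.0 Conclusions

Under the conditions of Section 2, the identity (6) and the bound (9) give both the bias and the variance of the pooled-start estimator, for every ratio of the bandwidths. They also show that the variance due to pooling depends on $h/h_p$ and is proportional to $f(x)^2/g(x)$. The results are pointwise and concern the unnormalized estimator with nonrandom bandwidths. Integrating them to obtain a mean integrated squared error would require further conditions on the tails.
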